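# A Short Proof of Strong Convergence for 2-generalized Hybrid Mappings and Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Liang and Liu proved that a shrinking projection scheme with Cesàro means converges strongly to a fixed point of a 2-generalized hybrid mapping which also solves a monotone split equilibrium problem in Hilbert spaces, provided that such a point exists and the parameters stay in suitable ranges. We derive their theorem from one inequality. It controls the variance of the averaged orbit, so the usual ergodic computation can be replaced by the choice of three consecutive iterates. The same proof allows wider parameter ranges and identifies the limit as the common solution nearest to the initial point.

2020 *Mathematics Subject Classification.* 47J25, 47H09.

*Keywords.* Split equilibrium problem; 2-generalized hybrid mapping; shrinking projection method; Cesàro mean; strong convergence.

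## 1. Introduction

For $i=1,2$, let $C_i$ be a nonempty closed convex set in a real Hilbert space $H_i$, and let $F_i:C_i\times C_i\to\mathbb R$. Write
$$EP(F_i)=\{z\in C_i: F_i(z,y)\ge 0\ \text{ for all } y\in C_i\}.$$
Given a bounded linear operator $A:H_1\to H_2$, the *split equilibrium problem* (see, e.g., [1]) asks for a point of
$$\Omega=\{z\in EP(F_1): Az\in EP(F_2)\}.$$

We seek a point of $\Omega$ that also belongs to the fixed point set $F(S)$ of a given mapping $S$. A self-mapping $S$ of a subset $C$ of a Hilbert space is called:

(1) *quasi-nonexpansive* if $\|Sy-p\|\le\|y-p\|$ whenever $y\in C$ and $p\in F(S)$;

(2) *2-generalized hybrid* [2] if, for some real constants $a_1,a_2,b_1,b_2$ and all $x,y\in C$,
$$
\begin{aligned}
&a_1\|S^2x-Sy\|^2+a_2\|Sx-Sy\|^2+(1-a_1-a_2)\|x-Sy\|^2\\
&\qquad\le b_1\|S^2x-y\|^2+b_2\|Sx-y\|^2+(1-b_1-b_2)\|x-y\|^2.
\end{aligned}\tag{1}
$$

For a 2-generalized hybrid mapping $S$, Zhao, Liang and Liu [3, Theorem 3.2] approximated a point of $F(S)\cap\Omega$ by combining Cesàro means of the iterates of $S$ with the shrinking projection method of Takahashi, Takeuchi and Kubota [4]. Their proof first obtains the limits of several residuals from separate chains of estimates. It then expands (1) along an orbit, sums the resulting inequalities and disposes of the boundary terms.

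This last computation comes from nonlinear ergodic theory (see [2, 5]). Kondo [6, 7] later studied related projection schemes for *mean-demiclosed* mappings, for which weak cluster points of such means are fixed points. In that framework the ergodic computation is what shows that a 2-generalized hybrid mapping is admissible.

The purpose of this note is to remove that computation and to merge the residual estimates into one. We keep the variance of the averaged orbit, which is lost in [3] when convexity of the squared norm is applied. This variance tends to zero. Consequently three consecutive iterates approach the limit of the scheme, and substituting them into (1) shows that the limit is a fixed point. The proof needs no demiclosedness principle, no inverse strong monotonicity lemma and no residual estimate for the inner Cesàro mean. We quote only the basic facts that define metric projections and resolvents, without which the scheme cannot be stated.

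The individual tools are known. The Cauchy argument for the projections is standard and also appears in [3]. Taking the limit first, as a point of all the shrinking sets, follows Kimura and Takahashi [8]. Bauschke, Chen and Wang [9] observed that methods of this kind can dispense with demiclosedness. The estimate for the split step is the usual one for split feasibility problems [10, 11]. The variance identity is classical and has been applied to Cesàro means before (see, e.g., [12]). Our contribution is to use it to select consecutive iterates, which yields the short proof below.

## 2. Preliminaries and lemmas

Throughout this section, $C$ is a nonempty closed convex set in a real Hilbert space $H$. The metric projection $z=P_Cx$ satisfies $\langle x-z,z-p\rangle\ge0$ for every $p\in C$.

Two facts follow by expanding squares. First,
$$\langle x-z,z-p\rangle\ge0\quad\Longrightarrow\quad\|x-z\|^2+\|z-p\|^2\le\|x-p\|^2.\tag{2}$$
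Second, a finite convex combination $y=\sum_i\lambda_iz_i$ satisfies the variance identity
$$\|y-p\|^2+\sum_i\lambda_i\|z_i-y\|^2=\sum_i\lambda_i\|z_i-p\|^2,\qquad p\in H.\tag{3}$$

**Assumption 2.1** ([13]). *The function $F:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:*

*(1) $F(x,x)=0$;*

*(2) $F(x,y)+F(y,x)\le0$ (monotonicity);*

*(3) $\limsup_{t\to0^+}F(tz+(1-t)x,y)\le F(x,y)$;*

*(4) $F(x,\cdot)$ is convex and lower semicontinuous.*

Under this assumption, for each $x\in H$ and $s>0$ there is exactly one $z\in C$ such that
$$F(z,y)+\frac1s\langle y-z,z-x\rangle\ge0\qquad\text{for all }y\in C\tag{4}$$
(see [13, 14]). The resolvent of $F$ is defined by $T_s^Fx=z$. The next lemma is standard, and we prove it directly from (4).

**Lemma 2.2.** *Let $F$ satisfy Assumption 2.1.*

*(i) If $z=T_s^Fx$ and $p\in EP(F)$, then $\langle x-z,z-p\rangle\ge0$.*

*(ii) If $r_n\ge r>0$, $\xi_n\to q$ and $T_{r_n}^F\xi_n\to q$, then $q\in EP(F)$.*

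*Proof.* By (4) and monotonicity, $z=T_s^Fx$ satisfies
$$F(y,z)\le\frac1s\langle y-z,z-x\rangle\qquad\text{for all }y\in C.\tag{5}$$
Taking $y=p$ gives (i).

For (ii), put $z_n=T_{r_n}^F\xi_n$ and $z=T_1^Fq$. Using (4) for $z$ and (5) for $z_n$, we get
$$\langle z_n-z,q-z\rangle\le F(z,z_n)\le\frac1{r_n}\langle z-z_n,z_n-\xi_n\rangle .$$
In the limit, $\|q-z\|^2\le0$. Thus $q=T_1^Fq$, and (4) says that $q\in EP(F)$. □

The following lemma is also known. Part (ii) is the elementary norm-convergence case of a demiclosedness property (cf. [2, 15]).

**Lemma 2.3.** *Let $S:C\to C$ be 2-generalized hybrid.*

*(i) $S$ is quasi-nonexpansive.*

*(ii) If $z_n\in C$ and $z_n$, $Sz_n$, $S^2z_n$ all converge strongly to $q$, then $Sq=q$.*

*Proof.* For $x=p\in F(S)$, inequality (1) reads $\|p-Sy\|^2\le\|p-y\|^2$. For $x=z_n$ and $y=q\in C$, its limit is $\|q-Sq\|^2\le0$. □

We now recall the scheme of [3]. Choose $x_0\in C_1$, set $D_1=C_1$ and $x_1=P_{D_1}x_0$, and for $n\ge1$ define
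$$
\begin{cases}
u_n=T_{r_n}^{F_1}\big[I-\gamma A^*(I-T_{r_n}^{F_2})A\big]x_n,\\[2pt]
v_n=(1-\beta_n)u_n+\dfrac{\beta_n}{n}\sum_{k=0}^{n-1}S^ku_n,\\[6pt]
y_n=(1-\alpha_n)u_n+\dfrac{\alpha_n}{n}\sum_{k=0}^{n-1}S^kv_n,\\[6pt]
D_{n+1}=\{x\in D_n:\|y_n-x\|\le\|x_n-x\|\},\\[2pt]
x_{n+1}=P_{D_{n+1}}x_0.
\end{cases}\tag{6}
$$

## 3. The main results

Let $L=\|A\|^2$, which equals the spectral radius of $A^*A$. Our standing hypotheses are the following.

(A1) $C_1$ and $C_2$ are nonempty closed convex sets in real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear.

(A2) $F_1$ and $F_2$ satisfy Assumption 2.1 on $C_1$ and $C_2$, respectively.

(A3) $S:C_1\to C_1$ is 2-generalized hybrid, and $\Theta=F(S)\cap\Omega\ne\emptyset$.

(A4) $0<\alpha\le\alpha_n\le1$, $\ 0\le\beta_n\le1$ and $r_n\ge r>0$ for all $n$; moreover, $\gamma>0$ and $\gamma L<2$.

Theorem 3.2 of [3] assumes (A1)–(A3) together with $\alpha_n,\beta_n\in(\alpha,\beta)$ for some $0<\alpha<\beta<1$, $r_n>r>0$ and $0<\gamma<1/L$. These conditions imply (A4).

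We use the notation
$$e_n=Ax_n-T_{r_n}^{F_2}Ax_n,\qquad w_n=x_n-\gamma A^*e_n,\qquad \sigma_n=\frac1n\sum_{k=0}^{n-1}\|S^kv_n-y_n\|^2,$$
so that $u_n=T_{r_n}^{F_1}w_n$.

**Lemma 3.1.** *Under (A1)–(A4), one step of (6) from any $x_n\in C_1$ satisfies, for every $p\in\Theta$,*
$$\gamma(2-\gamma L)\|e_n\|^2+\|w_n-u_n\|^2+\alpha\sigma_n\le\|x_n-p\|^2-\|y_n-p\|^2.\tag{7}$$

*Proof.* Lemma 2.2(i) for $F_2$ gives $\langle e_n,Ax_n-e_n-Ap\rangle\ge0$, that is, $\langle A^*e_n,x_n-p\rangle\ge\|e_n\|^2$. Since $\|A^*e_n\|^2\le L\|e_n\|^2$, expanding $\|w_n-p\|^2$ yields
$$\gamma(2-\gamma L)\|e_n\|^2\le\|x_n-p\|^2-\|w_n-p\|^2.$$
Lemma 2.2(i) for $F_1$, together with (2), gives
$$\|w_n-u_n\|^2\le\|w_n-p\|^2-\|u_n-p\|^2.$$
The convex set $\{z\in C_1:\|z-p\|\le\|u_n-p\|\}$ contains $u_n$ and is $S$-invariant by Lemma 2.3(i). It therefore contains $v_n$ and every $S^kv_n$. Apply (3) to $y_n$, with weight $1-\alpha_n$ at $u_n$ and weight $\alpha_n/n$ at each $S^kv_n$, $0\le k<n$. The right side of (3) is at most $\|u_n-p\|^2$, so
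$$\alpha\sigma_n\le\|u_n-p\|^2-\|y_n-p\|^2.$$
Adding the three displayed inequalities proves (7). □

**Theorem 3.2.** *Under (A1)–(A4), for every $x_0\in C_1$ the sequence $\{x_n\}$ in (6) is well defined and converges strongly to a point $x^*\in\Theta$. This is the unique point of $\Theta$ nearest to $x_0$.*

*Proof.* Fix $p\in\Theta$.

**Step (I): $\{x_n\}$ and $\{y_n\}$ converge to the same point $x^*$.**

The condition $\|y_n-x\|^2\le\|x_n-x\|^2$ is affine in $x$, and by (7) it holds on $\Theta$. By induction, each $D_n$ is closed and convex and contains $\Theta$, so the scheme is well defined. Since $x_n=P_{D_n}x_0$, (2) gives
$$\|x_n-z\|^2\le\|x_0-z\|^2-\|x_0-x_n\|^2\qquad\text{for all }z\in D_n.\tag{8}$$
The choice $z=p$ shows that $\|x_0-x_n\|$ is bounded. The choice $z=x_m$, $m\ge n$, shows that it is nondecreasing, hence convergent, and then that $\{x_n\}$ is Cauchy.

The limit $x^*$ lies in every $D_n$, because these sets are closed and decreasing. In particular,
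$$\|y_n-x^*\|\le\|x_n-x^*\|\to0.$$
Hence the right side of (7) tends to zero, and therefore
$$e_n\to0,\qquad w_n-u_n\to0,\qquad\sigma_n\to0.\tag{9}$$

**Step (II): $x^*\in\Omega$.**

By (9), both $w_n$ and $T_{r_n}^{F_1}w_n=u_n$ tend to $x^*$, while both $Ax_n$ and $T_{r_n}^{F_2}Ax_n=Ax_n-e_n$ tend to $Ax^*$. Lemma 2.2(ii) gives $x^*\in EP(F_1)$ and $Ax^*\in EP(F_2)$.

**Step (III): $x^*\in F(S)$.**

Let $n\ge3$. There are $n-2$ triples of consecutive indices in $\{0,\dots,n-1\}$, and each index belongs to at most three of them. Hence, for some $k\in\{0,\dots,n-3\}$, the point $z_n=S^kv_n$ satisfies
$$\|z_n-y_n\|^2+\|Sz_n-y_n\|^2+\|S^2z_n-y_n\|^2\le\frac{3n}{n-2}\,\sigma_n.$$
By (9), the points $z_n$, $Sz_n$ and $S^2z_n$ all tend to $x^*$. Lemma 2.3(ii) gives $Sx^*=x^*$, so $x^*\in\Theta$.

Finally, letting $n\to\infty$ in (8) gives $\|x_0-x^*\|^2+\|x^*-z\|^2\le\|x_0-z\|^2$ for all $z\in\Theta$. This proves the last assertion. □

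**Remark 3.3.** Inequality (1) enters only through Lemma 2.3. Theorem 3.2 therefore remains true, with the other hypotheses unchanged, for every quasi-nonexpansive $S:C_1\to C_1$ having property (ii) of that lemma. In particular, it holds for every continuous quasi-nonexpansive $S$, where no inequality of the form (1) is assumed.

## 4. Numerical Example

The following instance can be computed exactly. Its values of $\alpha_n$, $\beta_n$ and $\gamma$ all lie outside the ranges allowed in [3].

**Example 4.1.** Take $H_i=C_i=\mathbb R$ and, with $x^+=\max\{x,0\}$,
$$F_1(x,y)=F_2(x,y)=x^+(y-x),\qquad Ax=2x,\qquad Sx=-|x|.$$
The mapping $S$ is nonexpansive, so (1) holds with $a_2=1$ and $a_1=b_1=b_2=0$. Here $\Theta=(-\infty,0]$ and $L=4$. Conditions (A1)–(A4) hold for
$$\alpha_n=1,\qquad\beta_n=0,\qquad r_n=1,\qquad\gamma=\tfrac38 .$$

Start from $x_0=1$. For $x\ge0$ we have $T_1^{F_i}x=x/2$, and induction gives
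$$u_n=v_n=\frac{x_n}{8},\qquad y_n=\frac{2-n}{8n}\,x_n,\qquad x_{n+1}=\frac{x_n+y_n}{2}=\frac{7n+2}{16n}\,x_n,$$
with $D_{n+1}=(-\infty,x_{n+1}]$. The first iterates are listed in Table 1.

*Table 1: Exact iterates for $x_0=1$.*

| $n$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $x_n$ | $1$ | $9/16$ | $9/32$ | $69/512$ | $1035/16384$ |

Since $0<x_n\le(9/16)^{n-1}$, the sequence converges to $0$, the point of $\Theta$ nearest to $x_0$.
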